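# The Price of Sparsity in Graphical Lasso: Sharp Bounds in the Penalty and the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of the Graphical Lasso can be a complete graph, even for a single observation. We ask how many edges a positive definite matrix needs in order to be nearly as good. For standardized data, penalty $\lambda$ and average degree $d$, the worst-case loss in objective per variable is of order $\frac12\log(1+1/(\lambda^2d))$. The formula is asymptotically exact, constant included, for $d=\lambda^{-\alpha}$ with any fixed $\alpha>0$ other than $2$. We also prove a counterpart of the fact that the Lasso needs at most $n$ variables: with $n$ observations, average degree $O(n/\epsilon)$ suffices for loss $\epsilon$, however small the penalty. This bound cannot be improved in general. Neither result involves the dimension or a condition number. Repeatedly deleting the weakest edge and refitting attains the optimal constant in the small-loss regime, whereas thresholding once can need a constant fraction of all edges.

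**keywords:** Graphical Lasso, covariance selection, sparse approximation, positive definite matrices, backward elimination, spectral sparsification

## 1 Introduction

**Problem Description.** Given a $p\times p$ matrix $S\succeq0$ and $\lambda>0$, the Graphical Lasso (Yuan & Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008) minimizes

$$g(\Theta)=-\log\det\Theta+\langle S,\Theta\rangle+\lambda\sum_{ij}|\theta_{ij}|\qquad\text{over }\Theta\succ0. \tag{1}$$

Write $\Theta^*$ for the minimizer and $g^*$ for the minimum. An *edge* of $\Theta$ is a pair $i<j$ with $\theta_{ij}\ne0$. We study the worst-case price of a budget on the average degree:

$$\Gamma(\lambda,d)=\sup_{p,\,S}\ \inf\Big\{\frac{g(\Theta)-g^*}{p}\ :\ \Theta\succ0\text{ has at most }\frac{pd}{2}\text{ edges}\Big\}.$$

The supremum runs over all $p$ and all $S\succeq0$ with $s_{ii}\le1$. We write $\Gamma_n(\lambda,d)$ when $S$ must also have rank at most $n$, as it does when computed from $n$ observations.

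**Context and Background.** Mazumder & Agarwal (2011) argued that a solver for (1) should return a sparse, positive definite matrix even when stopped at low accuracy. They allowed any positive semidefinite input, and they warned that thresholding a dense approximation can destroy positive definiteness. Their primal algorithm and its successors (Mazumder & Hastie, 2012) stay positive definite and converge. No bound on the number of edges accompanies these results. Statistical theory supplies such bounds, but only under assumptions on the distribution of the data.

**Motivation.** It is therefore unclear how far the three requirements of sparsity, positive definiteness and accuracy are compatible. We ask:

- How many edges does a given accuracy cost, on an arbitrary input?
- The Lasso always has a solution with at most $n$ nonzero coefficients (Osborne et al., 2000). Does the sample size limit the number of useful edges in (1)?
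- Which procedures achieve the best trade-off?

**Our Approach.** We start at the optimum and remove edges one at a time. Each removal is compensated in other entries, so that its cost is of second order. A refit then restores control of the inverse matrix, and this takes the place of an eigenvalue assumption.

For the bound in $n$, the compensation must also leave $\Theta S$ unchanged. The refit then uses a sparse substitute for a projection matrix. For the lower bounds, we build inputs on which every sparse graph admits a dual certificate of suboptimality.

**Contributions.** Theorem 1 determines $\Gamma$ up to a universal constant, and asymptotically on both sides of the transition $d\approx\lambda^{-2}$. Theorem 2 gives the bound in the sample size. Together they show that, for $\lambda,\epsilon\le1$, a loss of $\epsilon$ per variable is always attainable with

$$O\big(p\,\min\{n,\lambda^{-2}\}/\epsilon\big)\ \text{edges}.$$

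Theorem 3 shows that backward elimination attains the optimal constant. The method also sparsifies arbitrary Gaussian models (Theorem 4) and factor models (Theorem 5). Proofs are in the Appendix.

## 2 Algorithmic Framework

**Notations.** We write $\|Y\|_1=\sum_{ij}|y_{ij}|$, and $\|Y\|_2$, $\|Y\|_F$ for the spectral and Frobenius norms. A symmetric matrix $\widetilde Y$ *conforms* to $Y$ if each of its nonzero off-diagonal entries has the sign of the corresponding entry of $Y$. In particular, it has no new edges. For $A\succeq0$ put

$$\nu_A(Y)=\sum_{i<j}|y_{ij}|\sqrt{a_{ii}a_{jj}},\qquad F_A(\Theta)=-\log\det\Theta+\langle A,\Theta\rangle .$$

For a graph $E$, let $\Theta_E$ minimize $g$ among positive definite matrices with edges in $E$. Put $W^*=(\Theta^*)^{-1}$. The letters $c,C$ denote positive universal constants.

**Description of the Algorithm.**

> **Algorithm 1: Primal Backward Elimination (PBE-GL).**
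> Inputs: $S$, $\lambda$, a budget $s$, and a starting graph $E$ (complete by default).
> 1. Compute $\Theta=\Theta_E$ and replace $E$ by the edge set of $\Theta$.
> 2. If $|E|\le s$, return $\Theta$.
> 3. Delete the edge with the smallest $|\theta_{ij}|\sqrt{(s_{ii}+\lambda)(s_{jj}+\lambda)}$, and go to Step 1.

For a correlation matrix, Step 3 simply deletes the entry of smallest magnitude.

### 2.1 Important Properties

The following facts come from the standard optimality conditions.

**Lemma 1.** *Let $\Theta=\Theta_E$ and $W=\Theta^{-1}$.*

*(a) We have $|w_{ij}-s_{ij}|\le\lambda$ on $E$, and $w_{ij}=s_{ij}+\lambda\operatorname{sgn}\theta_{ij}$ whenever $\theta_{ij}\ne0$, including the diagonal. Hence $g=F_W$ on positive definite matrices that conform to $\Theta$.*

*(b) We have $\langle S,\Theta\rangle+\lambda\|\Theta\|_1=p$. If all $s_{ii}\le1$, then $\nu_W(\Theta)\le p/(2\lambda)$.*

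*(c) If $A\succ0$ satisfies $|a_{ij}-s_{ij}|\le\lambda$ on $E$ and on the diagonal, then $g(\Theta)\ge p+\log\det A$.*

By (a), every $\Theta\succ0$ satisfies

$$g(\Theta)-g^*\ \ge\ F_{W^*}(\Theta)-F_{W^*}(\Theta^*)\ =\ 2\,\mathrm{KL}\big(N(0,W^*)\,\|\,N(0,\Theta^{-1})\big), \tag{2}$$

with equality if $\Theta$ conforms to $\Theta^*$. Our upper bounds therefore also bound the divergence per variable between the two fitted distributions.

## 3 Approximation analysis

Put $\phi(x)=\frac12\log(1+1/x)$.

**Theorem 1 (The bound in the penalty).** *Let $x=\lambda^2d$.*

*(a) For all $\lambda>0$ and $d\ge5$,*
$$\Gamma(\lambda,d)\le\frac{\phi(x)}{1-2/\sqrt d}.$$

*(b) For all $\lambda\le1/3$ and $d\ge1$,*
$$\Gamma(\lambda,d)\ \ge\ \max\Big\{c\,\phi(x),\ \ \frac{1-\lambda^2-11x^{-1/3}}{2x},\ \ \phi(x)-\tfrac12\log\log\tfrac1\lambda-C\Big\}.$$

*In particular, $\Gamma(\lambda,d)/\phi(\lambda^2d)\to1$ as $\lambda\to0$ with $d=\lambda^{-\alpha}$, for every fixed $\alpha>0$, $\alpha\ne2$.*

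Part (b) applies to all sparse matrices, not only to those supported on the graph of $\Theta^*$. So for small $\lambda$ and $\epsilon$, a loss of $\epsilon$ costs $(1+o(1))\,p/(4\lambda^2\epsilon)$ edges in the worst case.

**Theorem 2 (The bound in the sample size).**

*(a) For every $\lambda>0$, $0<\eta\le1/2$ and $d>304\,n/\eta^2$,*
$$\Gamma_n(\lambda,d)\le\frac{(1+\sqrt n)^2}{2(1-\eta)^2\,(d-304\,n/\eta^2)}.$$
*This bound holds without the normalization $s_{ii}\le1$.*

*(b) Let $k_0=\min\{n,\lambda^{-2}\}$. If $Ck_0^{3/2}\le d\le c\,k_0^2$, then $\Gamma_n(\lambda,d)\ge k_0/(256\,d)$.*

*(c) If $d<n$, then $\Gamma_n(\lambda,d)\to\infty$ as $\lambda\to0$.*

Part (a) is uniform in $\lambda$, although for singular nonzero $S$ the condition number of $\Theta^*$ diverges as $\lambda\to0$. Part (b) shows that the sufficient degree $n/\epsilon$ cannot be replaced by, for example, $n+1/\epsilon$.

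**Theorem 3 (Guarantee for PBE-GL).** *Suppose all $s_{ii}\le1$, and let $s=pd/2$ be an integer with $d>1/\lambda$. Started from a graph $E$, Algorithm 1 returns $\Theta\succ0$ with at most $s$ edges and*
$$\frac{g(\Theta)-g(\Theta_E)}{p}\le\frac1{2\lambda(\lambda d-1)}.$$

For complete $E$, this matches Theorem 1(b), constant included, as $\lambda\to0$ and $\lambda^2d\to\infty$.

## 4 Some variants

### 4.1 Arbitrary Gaussian models

Theorem 1(a) is a consequence of a statement with no penalty in it.

**Theorem 4.** *Let $\Sigma,\Theta_0\succ0$, $\nu=\nu_\Sigma(\Theta_0)$ and $s>3+\sqrt2\,\nu$. There is a $\Theta\succ0$ that conforms to $\Theta_0$, has at most $s$ edges, and satisfies*
$$F_\Sigma(\Theta)\le F_\Sigma(\Theta_0)+\frac{\nu^2}{s-3-\sqrt2\,\nu}.$$

For $\Theta_0=\Sigma^{-1}$, the last term bounds twice the Kullback–Leibler divergence from $N(0,\Sigma)$ to a graphical model with $s$ edges.

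### 4.2 Factor models

The next result is the main tool for Theorem 2(a).

**Theorem 5.** *Let $Q_0=\Omega^{1/2}(I-V)\Omega^{1/2}$, where $\Omega\succ0$ is diagonal and $0\preceq V\preceq I$ has rank at most $n$. For $0<\eta<1$ there is a matrix $Q$ with at most $150\,np/\eta^2$ edges such that*
$$(1-\eta)Q_0\preceq Q\preceq(1+\eta)Q_0,\qquad \|Q\|_1=\|Q_0\|_1 .$$

The precision matrix of every $n$-factor model with positive noise variances has this form. So does the ridge estimator $(S+\tau I)^{-1}$ from $n$ observations. Each is thus spectrally close to a graphical model of average degree $O(n/\eta^2)$. This order is optimal (Remark 1 in the Appendix).

### 4.3 Primal Forward Selection

A cheaper procedure gives up the constant but can be stopped at any time. Assume $\lambda\le1$ and $s_{ii}\le1$.

> **Algorithm 2: Primal Forward Selection (PFS-GL).**
> Start at $\Theta=I/(1+\lambda)$, maintain $W=\Theta^{-1}$, and repeat:
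> 1. Rescale $\Theta$ so that $\langle S,\Theta\rangle+\lambda\|\Theta\|_1=p$.
> 2. Find $(i,j)$ maximizing $\delta=|w_{ij}-s_{ij}|-\lambda$. Stop if $\delta\le0$.
> 3. Add $\dfrac{\delta\operatorname{sgn}(w_{ij}-s_{ij})}{4(2+\delta)^2}\,(e_ie_j'+e_je_i')$ to $\Theta$.

**Proposition 1.** *After $s$ iterations, $\Theta\succ0$ has at most $s$ edges and $g(\Theta)-g^*\le36\,p^2/(\lambda^2s)$. If the algorithm stops, then $\Theta=\Theta^*$.*

## 5 Computational Complexity

*Cost of PFS-GL.* An iteration is a scan and an update of $W$ of rank at most two, costing $O(p^2)$. Hence $O(p^3/(\lambda^2\epsilon))$ arithmetic operations give loss $\epsilon$, the exact inverse, and the worst-case optimal order of edges.

*Cost of PBE-GL.* Each deletion requires one restricted Graphical Lasso fit. One may start from the graph found by PFS-GL after $\lceil144s/\eta\rceil$ iterations. Then $O(s/\eta)$ fits give the bound of Theorem 3 relative to $g^*$, up to a factor $1+\eta$.

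The constructions behind Theorems 2(a), 4 and 5 take $O(p^2)$ steps. Each step consists of linear algebra in dimension $O(p^2)$ and one convex minimization. We have not optimized them or analyzed them in finite precision.

## 6 Related work

Forward and backward edge selection go back to Dempster (1972) and Wermuth (1976). Greedy coordinate methods for Gaussian models were studied by Scheinberg & Rish (2010) and Bond et al. (2026). Compensating a deletion through a quadratic model is the idea of Hassibi & Stork (1993).

For losses of bounded curvature, the trade-off between accuracy and sparsity is governed by the squared $\ell_1$ norm. This follows from Maurey's sampling argument or from greedy selection (Shalev-Shwartz et al., 2010). The curvature of (1) is unbounded, and sampling entries need not preserve positive definiteness. Zhao & Freund (2023) analyze Frank–Wolfe steps for barrier objectives. Proposition 1 adapts these familiar greedy arguments. We know of no earlier result giving the sharp constants, the lower bounds for (1), or a bound in $n$ that is uniform in $\lambda$.

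Guillot & Rajaratnam (2012) study the loss of positive definiteness under thresholding. Fattahi & Sojoudi (2019) and Zhang et al. (2018) give conditions under which thresholding $S$ recovers the graph of $\Theta^*$.

Batson et al. (2012) sparsify sums of positive semidefinite rank-one matrices. This covers Laplacians, but a general precision matrix is not a sum of positive semidefinite edge terms. Our proof of Theorem 5 follows the discrepancy approach of Reis & Rothvoss (2020) and Lau et al. (2025), with the potential used by Allen-Zhu et al. (2015) and Pesenti & Vladu (2023).

The hard inputs use the signed hypercube of Huang (2019) and classical quadratic forms from coding theory (MacWilliams & Sloane, 1977, Chapter 15).

## 7 An example: thresholding and the regularization path

The refits in Algorithm 1 cannot be postponed to the end. Let $p=2q$ and $\lambda=1/4$. Let $S$ be block diagonal, with two equicorrelated blocks of size $q$ and correlations $\varrho=1$ and $\varrho=3/4$.

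By the optimality conditions, each block of $W^*$ equals $aI+b\mathbf 1\mathbf 1'$, with $b=\varrho-\lambda$ and $a=1+\lambda-b$. The off-diagonal entries of its inverse are $-1/(a(q+a/b))$. They are larger in magnitude in the first block. The same formula shows that the first block is complete for every penalty below $1$.

Now choose a graph by thresholding $\Theta^*$, by thresholding $S$, or by varying the penalty. If it has at most $\binom q2$ edges, none of them touches the second block. Even after a complete refit, the loss is at least

$$q\log\tfrac53-\log\big(1+\tfrac{2q}3\big)\ \ge\ \tfrac p4-\log p .$$

So these methods still lose about $p/4$ with about $p^2/8$ edges. Algorithm 1 loses at most $8p/(d-4)$ with $pd/2$ edges, for $d>4$.

## 8 Conclusion and Remarks

The Graphical Lasso need not be sparse, but it always has a near-optimal positive definite solution whose average degree depends only on the accuracy and on $\min\{n,\lambda^{-2}\}$.

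**Prediction risk.** Suppose $|s_{ij}-\sigma_{ij}|\le\lambda$ for a population covariance $\Sigma$, and $g(\Theta)\le g^*+\epsilon p$. Then every $\Theta_0\succ0$ satisfies
$$F_\Sigma(\Theta)\le g(\Theta)\le F_\Sigma(\Theta_0)+2\lambda\|\Theta_0\|_1+\epsilon p.$$
The usual oracle inequality thus survives sparsification.

**What remains open.** For fixed $\lambda^2d$ we determine $\Gamma$ only up to a constant, and the proof shows that $\phi$ is slightly too large there. The order $n/d$ is proved sharp only for $n^{3/2}\lesssim d\lesssim n^2$. The inputs giving the second bound in Theorem 1(b) have exponentially many variables. Those for the third bound and for Theorem 2(b) have polynomial size.

## A APPENDIX: Proofs and Technical Details

### A.1 Lemma 1 and Theorem 3

**Proof of Lemma 1.** The objective is strictly convex and at least $-\log\det\Theta+\lambda\operatorname{tr}\Theta$. So $\Theta_E$ exists and is unique. Part (a) is its subgradient condition.

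The identity in (b) is $\langle W,\Theta\rangle=p$. Since $\theta_{ii}\ge1/w_{ii}\ge1/(1+\lambda)$, it gives
$$2\sum_{i<j}|\theta_{ij}|\le\frac p\lambda-\frac p{1+\lambda}=\frac p{\lambda(1+\lambda)}.$$
Now use $w_{ii}\le1+\lambda$. For (c), we have $g(\Theta)\ge F_A(\Theta)\ge p+\log\det A$. ∎

For $A\succeq0$ and $e=\{i,j\}$, define the compensated edge
$$B_e=e_ie_j'+e_je_i'-\frac{a_{ij}}{a_{ii}}e_ie_i'-\frac{a_{ij}}{a_{jj}}e_je_j',$$
reading $0/0$ as $0$. The $\{i,j\}$ block of $AB_e$ has zero diagonal. Its other entries are $a_{ii}-a_{ij}^2/a_{jj}$ and $a_{jj}-a_{ij}^2/a_{ii}$. Therefore

$$\text{the eigenvalues of }AB_e\text{ are zeros and }\pm\beta_e,\ \text{ with }0\le\beta_e\le\sqrt{a_{ii}a_{jj}}. \tag{3}$$

**Proof of Theorem 3.** Put $\nu=p/(2\lambda)<s$. Suppose the current fit $\Theta$ has $m>s$ edges, and take $A=W=\Theta^{-1}$ in (3). By Lemma 1(b), the chosen edge has $|\theta_e|\beta_e\le\nu/m<1$.

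So $\widetilde\Theta=\Theta-\theta_eB_e$ is positive definite. It conforms to $\Theta$ and lacks the edge $e$. By Lemma 1(a) and (3),
$$g(\widetilde\Theta)-g(\Theta)=-\log(1-\theta_e^2\beta_e^2)\le\frac{\nu^2}{m^2-\nu^2}\le\frac{\nu^2}{(m-\nu)^2}.$$

The next fit is at least as good as $\widetilde\Theta$, and each value of $m$ occurs at most once. The total increase is therefore at most $\nu^2/(s-\nu)=p/(2\lambda(\lambda d-1))$. ∎

### A.2 Deleting an edge under linear constraints

**Lemma 2.** *Let $Y$ be symmetric with $m$ edges, and let $A\succeq0$. Given $q<m$ homogeneous linear equations on symmetric matrices, there is a solution $\Delta$ such that $Y+\Delta$ conforms to $Y$, has fewer edges, and*
$$\operatorname{tr}(A\Delta A\Delta)\le\frac{2\,\nu_A(Y)^2}{(m-q)^2}.$$

**Proof.** For $z\in\mathbb R^m$ put $\Delta(z)=\sum_ez_ey_eB_e$ and $Tz=A^{1/2}\Delta(z)A^{1/2}$. Let $v_e$ be the image under $T$ of the $e$-th unit vector. By (3), $\sum_e\|v_e\|_F\le\sqrt2\,\nu_A(Y)$. The vectors $z$ for which $\Delta(z)$ solves the equations form a subspace $\mathcal Z$ of dimension at least $m-q$.

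We claim that some nonzero $z\in\mathcal Z$ satisfies
$$\|Tz\|_F\le\frac{\sqrt2\,\nu_A(Y)}{m-q}\,\|z\|_\infty .$$
This is clear if $T$ is not injective on $\mathcal Z$. Otherwise, define $z^{(e)}\in\mathcal Z$ by requiring $Tz^{(e)}$ to be the orthogonal projection of $v_e$ onto $T\mathcal Z$. The matrix with columns $z^{(e)}$ is a projection of $\mathbb R^m$ onto $\mathcal Z$, so its trace is $\dim\mathcal Z$. Hence
$$\sum_e\|z^{(e)}\|_\infty\ge m-q,\qquad \sum_e\|Tz^{(e)}\|_F\le\sqrt2\,\nu_A(Y).$$
One of the $z^{(e)}$ proves the claim.

Scale $z$ so that $\|z\|_\infty=1$ and some coordinate equals $-1$. The edge entries of $Y+\Delta(z)$ are $(1+z_e)y_e$, as required. ∎

On matrices that conform to $Y$, each off-diagonal absolute value is a linear function. So Lemma 2 can preserve any weighted sum of these values at the price of one equation.

We also need a standard estimate. If $W=\Theta^{-1}$ and $\operatorname{tr}(W\Delta W\Delta)\le h^2$ with $0\le h<1$, then $\Theta+\Delta\succ0$, and the power series of the logarithm gives
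$$-\log\det(\Theta+\Delta)\le-\log\det\Theta-\langle W,\Delta\rangle+\frac{h^2}{2(1-h)}. \tag{4}$$
For $h_m=\sqrt2\,\nu/(m-q)$ and an integer $s>q+\sqrt2\,\nu$, the remainders satisfy
$$\sum_{m>s}\frac{h_m^2}{2(1-h_m)}\le\sum_{m>s}\frac{\nu^2}{(m-q-\sqrt2\,\nu)^2}\le\frac{\nu^2}{s-q-\sqrt2\,\nu}. \tag{5}$$

### A.3 Theorem 4 and Theorem 1(a)

**Proof of Theorem 4.** Start at $\Theta_0$. While there are more than $\lfloor s\rfloor$ edges, do the following.

First minimize $F_\Sigma$ over the diagonal entries of $\Theta$. The minimum is attained because $\Sigma\succ0$. There $W=\Theta^{-1}$ has the diagonal of $\Sigma$, so $\nu_W=\nu_\Sigma$.

Then apply Lemma 2 with $A=W$ and two equations. One preserves $\nu_\Sigma(\Theta)=\nu$, and the other is $\langle\Sigma-W,\Delta\rangle=0$. Only the remainder in (4) can increase $F_\Sigma$, so (5) with $q=2$ gives the result. ∎

**Proof of Theorem 1(a).** We may assume $p>d$, since otherwise $\Theta^*$ meets the budget. Put $r=\sqrt{x/(1+x)}$, and apply Theorem 4 with $\Sigma=W^*$, $\Theta_0=r\Theta^*$ and $s=pd/2$. By Lemma 1,
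$$g(r\Theta^*)=g^*+p(r-1-\log r),\qquad \nu\le\frac{rp}{2\lambda}\le\frac{p\sqrt d}2.$$
For $d\ge5$,
$$s-3-\sqrt2\,\nu\ \ge\ s\big(1-6/d^2-\sqrt{2/d}\big)\ \ge\ s\big(1-2/\sqrt d\big).$$

The output conforms to $\Theta^*$, so $g=F_{W^*}$ there. Its loss per variable is at most $(1-2/\sqrt d)^{-1}$ times
$$r-1-\log r+\frac{r^2}{2x}=\phi(x)-\frac{(1-r)^2}2.\qquad∎$$

### A.4 Theorem 5

Write $|Y|$ for the matrix of off-diagonal absolute values of $Y$, with zero diagonal. We have $\||V|\|_2\le\|V\|_F\le\sqrt n$. Hence the vector $z=(I-|V|/(2\sqrt n))^{-1}\mathbf 1$ is positive and satisfies $|V|z\le2\sqrt n\,z$.

Start from $Y=V$ and delete edges by Lemma 2, preserving

- the product $YV$ (at most $np$ equations);
- the diagonal of $Y$ and the vector $|Y|z$ ($2p$ equations);
- the sum $\nu_\Omega(Y)$ (one equation).

By the Schur test, $\||Y|\|_2\le2\sqrt n$ throughout. We add one more equation below, so $q=np+2p+2$.

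**The potential.** Let $\gamma=\eta/3$, and write $\widehat X=X\oplus(-X)$ for a symmetric matrix $X$. Define
$$\Phi(Y)=\min_{u>\|Y-V\|_2}\Big\{u+\frac{\gamma^2}{2p}\operatorname{tr}\big(uI-\widehat{Y-V}\big)^{-1}\Big\}.$$
Then $\Phi(V)=2\gamma$ and $\Phi(Y)\ge\|Y-V\|_2$.

At the minimizing $u$, the matrix $M=(uI-\widehat{Y-V})^{-1}$ satisfies $\operatorname{tr}M^2=2p/\gamma^2$, and hence $\operatorname{tr}M\le2p/\gamma$. Let $A$ be the sum of the two diagonal blocks of $M+\gamma M^2$. Then
$$\operatorname{tr}A\le\frac{4p}\gamma,\qquad \nu_A(Y)\le\tfrac12\||Y|\|_2\operatorname{tr}A\le\frac{4\sqrt n\,p}{\gamma}.$$

**One deletion.** Put $s=q+\lceil16np/\gamma^2\rceil\le150\,np/\eta^2$. If $Y$ has $m>s$ edges, apply Lemma 2 with this $A$ and the additional equation $\operatorname{tr}(M^2\widehat\Delta)=0$. Let $Z=M^{1/2}\widehat\Delta M^{1/2}$. Expanding $\operatorname{tr}(A\Delta A\Delta)$ and discarding nonnegative terms gives
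$$\|Z\|_F^2+2\gamma\operatorname{tr}(MZ^2)\le\operatorname{tr}(A\Delta A\Delta)\le\frac{32\,np^2}{\gamma^2(m-q)^2}\le\frac14 .$$

Thus $\|Z\|_2\le1/2$. The same $u$ remains admissible, and $(I-Z)^{-1}\preceq I+Z+2Z^2$. Since $\operatorname{tr}(MZ)=0$,
$$\Phi(Y+\Delta)-\Phi(Y)\le\frac{\gamma^2}p\operatorname{tr}(MZ^2)\le\frac{16\,np}{\gamma(m-q)^2}.$$

**Conclusion.** The sum of these increments over $m>s$ is at most $\gamma$. So the final $Y$ has at most $s$ edges and $\|Y-V\|_2\le3\gamma=\eta$.

Let $\Pi$ be the orthogonal projection onto $\ker V$. As $(Y-V)V=0$, we have $-\eta\Pi\preceq Y-V\preceq\eta\Pi$. Also $\Pi\preceq I-V$. Hence $Q=\Omega^{1/2}(I-Y)\Omega^{1/2}$ satisfies the spectral bounds. Preserving the diagonal and $\nu_\Omega$ gives $\|Q\|_1=\|Q_0\|_1$. ∎

### A.5 Theorem 2(a)

We may assume $n<p$, since otherwise the budget allows every edge.

**A sparse direction for refitting.** Let $\Omega$ be diagonal with entries $\omega_i=\sum_j|\theta^*_{ij}|$. Then $\lambda\operatorname{tr}\Omega\le p$. Let $P$ be the orthogonal projection onto $\Omega^{1/2}\operatorname{range}(S)$, and put
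$$Q_0=\Omega^{1/2}(I-P)\Omega^{1/2},\qquad R=\Omega^{1/2}(I-P)\Omega^{-1/2}.$$
Then $Q_0S=0$ and $R\,\Omega R'=Q_0$. Moreover, $R\Delta R'=\Delta$ for every symmetric $\Delta$ with $\Delta S=0$.

By Cauchy–Schwarz, $\sum_{ij}\sqrt{\omega_i\omega_j}\,|P_{ij}|\le\|P\|_F\operatorname{tr}\Omega\le\sqrt n\operatorname{tr}\Omega$. So the matrix $Q$ of Theorem 5 satisfies
$$\langle S,Q\rangle=0,\qquad Q\succeq(1-\eta)Q_0,\qquad\lambda\|Q\|_1\le(1+\sqrt n)\,p. \tag{6}$$

**The potential.** For symmetric $Y$ conforming to $\Theta^*$, define
$$\Psi(Y)=\min_{u\ge0,\ Y+uQ\succ0}\big\{-\log\det(Y+uQ)+\langle W^*,Y\rangle+u\lambda\|Q\|_1\big\}.$$
The minimum is attained whenever some $u$ is feasible, and $\Psi(\Theta^*)\le g^*$. By Lemma 1(a),
$$\langle W^*,Y\rangle=\langle S,Y\rangle+\lambda\operatorname{tr}Y+\lambda\sum_{i\ne j}|y_{ij}|.$$

Let $\Theta=Y+uQ$ at the minimizing $u$. Its diagonal is positive, so the triangle inequality off the diagonal gives $g(\Theta)\le\Psi(Y)$. With $W=\Theta^{-1}$, optimality in $u$ gives
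$$\langle W,Q\rangle\le\lambda\|Q\|_1. \tag{7}$$

**The deletions.** Start from $Y=\Theta^*$. At each step, apply Lemma 2 with $A=R'WR$ and at most $q=np+p+1$ equations:

- $\Delta S=0$;
- each row sum $\sum_{j\ne i}|y_{ij}|$ is preserved, and so stays at most $\omega_i$;
- $\langle W^*-W,\Delta\rangle=0$.

The first condition gives $\operatorname{tr}(W\Delta W\Delta)=\operatorname{tr}(A\Delta A\Delta)$. The second, with (6) and (7), gives
$$\nu_A(Y)\le\tfrac12\sum_i\omega_ia_{ii}=\tfrac12\langle W,Q_0\rangle\le\nu:=\frac{(1+\sqrt n)\,p}{2(1-\eta)}.$$
By the third condition, keeping $u$ fixed shows that $\Psi$ increases by at most the remainder in (4), with $h=h_m$.

Stop when $Y$ has at most $s_1=\lfloor pd/2-150np/\eta^2\rfloor$ edges. Then $\Theta=Y+uQ$ has at most $pd/2$ edges. Since $1+q+\sqrt2\,\nu\le7np\le2np/\eta^2$,
$$s_1-q-\sqrt2\,\nu\ \ge\ \tfrac p2\,(d-304\,n/\eta^2)>0.$$
The result follows from (5). ∎

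### A.6 A certificate for every sparse graph

For a matrix $M$ whose columns $m_j$ have Euclidean norm less than one, define
$$T(M)=\begin{pmatrix}I&M\\M'&M'M+\operatorname{diag}(1-\|m_j\|^2)\end{pmatrix}.$$
This matrix is positive definite, has unit diagonal, and has determinant $\prod_j(1-\|m_j\|^2)$. Write $S_G$ for the matrix that equals $S$ on the edges of $G$ and is zero elsewhere.

**Lemma 3.** *Let $G$ be a $D$-regular bipartite graph in which any two vertices have at most $\kappa$ common neighbors. Let $k\ge1$ and $\rho=k^{-1/2}$. Suppose a correlation matrix $S$ of rank $n$ satisfies*

- *$|s_{ij}|=\rho$ on $G$, and $|s_{ij}|\le\rho/2$ for all other $i\ne j$;*
- *$\|S_G\|_2\le D/k$.*

*Let $d\le D$ and $u=k/d$, and assume $u\le\frac14$, $uD/d\le\frac12$ and $\kappa\rho u^2\le\frac18$. Then for every $\lambda\le\rho/(1+2u)$,*
$$\Gamma_n(\lambda,d)\ge\frac u2\Big(1-\frac{3uD}d-4\sqrt{\frac dD}\Big).$$

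**Proof.** Multiplying $S$ and $\lambda$ by a common factor leaves the optimal loss unchanged. So it suffices to treat $\lambda=\rho/(1+2u)$. Put
$$t=1-\frac\lambda\rho=\frac{2u}{1+2u},\qquad a=1+\lambda-t=\frac{1+\rho}{1+2u}.$$
Then $au\le t\le2au$ and $a\rho\le2\lambda$.

*A good dense solution.* The matrix $B=(k/D)S_G$ has a symmetric spectrum in $[-1,1]$. It satisfies
$$\langle S,B\rangle=p,\qquad\|B\|_1=p/\rho,\qquad\operatorname{tr}B^2=pk/D.$$
Take $\Theta_0=(I-(1-\zeta)B)/a$ with $\zeta=\frac12\sqrt{d/D}$. Then
$$\langle S,\Theta_0\rangle+\lambda\|\Theta_0\|_1=p(1+\zeta t/a)\le p(1+2u\zeta),$$
$$-\log\det(a\Theta_0)=-\tfrac12\log\det\big(I-(1-\zeta)^2B^2\big)\le\frac{\operatorname{tr}B^2}{2\zeta}.$$
It follows that
$$g^*/p\le1+\log a+2u\sqrt{d/D}. \tag{8}$$

*The certificate.* Let $E$ be any graph with at most $pd/2$ edges. Order the variables by the two sides of $G$. Let $M$ be the off-diagonal block of $\frac u{1+u}S_{E\cap G}$, and put
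$$A=(t-au)S+a(1+u)T(M).$$

We have $\|m_j\|^2\le uD/d\le\frac12$ and $\sum_j\|m_j\|^2\le up/2$. In particular $A\succ0$.

The diagonal of $A$ is $1+\lambda$. On $E\cap G$ we have $a_{ij}=ts_{ij}$, so $|a_{ij}-s_{ij}|=\lambda$. For $i\ne j$ outside $G$,
$$|a_{ij}-s_{ij}|\le(1-t+au)\frac\rho2+a\kappa\rho^2u^2\le\frac\lambda2+\lambda u+2\lambda\kappa\rho u^2\le\lambda .$$

So Lemma 1(c) applies. Using $A\succeq a(1+u)T(M)$,
$$\frac{g(\Theta_E)}p\ge1+\log a+\log(1+u)-\frac{u/2}{1-uD/d}\ge1+\log a+\frac u2\Big(1-\frac{3uD}d\Big).$$
Subtracting (8) completes the proof. ∎

### A.7 Theorem 1(b)

Following Huang (2019), let
$$H_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H_{k+1}=\begin{pmatrix}H_k&I\\I&-H_k\end{pmatrix}.$$
Then $H_k$ is a signed adjacency matrix of the $k$-cube, and $H_k^2=kI$. So $I+\rho H_k$ is a correlation matrix for $\rho=k^{-1/2}$.

**The second bound.** It is vacuous unless $x\ge11^3$. Put
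$$k=\lfloor\lambda^{-2}(1+2/x)^{-2}\rfloor\ge4,\qquad u=k/d,\qquad K=\lceil u^{-5/3}\rceil .$$
Then $(1-\lambda^2-4/x)/x\le u\le1/x$ and $\lambda\le\rho/(1+2u)$.

Take $S=(I+\rho H_k)^{\otimes K}$, and let $G$ be the $kK$-cube. Entries on $G$ have magnitude $\rho$. Other off-diagonal entries have magnitude at most $\rho^2\le\rho/2$. The matrix $S_G$ is a sum of $K$ matrices of norm one.

Lemma 3 applies with $D=kK$ and $\kappa=2$. Since $u^{-2/3}\le D/d\le2u^{-2/3}$,
$$\Gamma(\lambda,d)\ge\frac u2(1-10u^{1/3})\ge\frac{1-\lambda^2-11x^{-1/3}}{2x}.$$

**The first bound.** For large $x$ it follows from the second bound. Since $\Gamma$ is nonincreasing in $d$, it then holds whenever $x$ is bounded below. It remains to treat small $x$.

Let $x<1/9$, $k=\lceil2\max(d,1/\lambda)\rceil$ and $S=I+\rho H_k$. Put $\beta=\lambda/\rho$ and $t=1-\beta$. Then $\beta^2\le3\sqrt x<1$. The optimality conditions give $W^*=(1+\lambda)I+t\rho H_k$, so
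$$g^*/p=1+\tfrac12\log\big((1+\lambda)^2-t^2\big)\le1+\tfrac12\log(4\beta).$$

Given $E$ with at most $pd/2$ edges, let $M$ be the off-diagonal block of $tS_{E\cap G}$, where $G$ is the $k$-cube. As $2\rho^2\le\lambda$, the matrix $T(M)$ is admissible in Lemma 1(c). If column $j$ of $M$ has $d_j\le k$ nonzero entries, concavity gives
$$\log\det T(M)=\sum_j\log\Big(1-\frac{t^2d_j}k\Big)\ge\frac{pd}{2k}\log(1-t^2)\ge\frac p4\log\beta .$$
Hence $\Gamma(\lambda,d)\ge\frac14\log(1/\beta)-\log2\ge\frac1{16}\log(1/x)-1$, which suffices.

**The third bound.** By enlarging $C$, we may assume that $x\le1$ and that $\lambda$ is small. Put $\ell=\lceil\log(1/\lambda)\rceil$, $n=\lceil d\ell\rceil$ and $p=n\ell$. Let $S=X'X/(2n)$, where $X$ is $n\times p$ with independent standard normal entries. As $p\le n^2$, all $s_{ii}\le1$ with probability tending to one.

Let $P$ project onto the range of $S$, so that $\|P\|_1\le p\sqrt n$. Evaluating $g$ at $I+(I-P)/(\lambda\sqrt n)$ gives
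$$g^*/p\le5-\log\frac1{\lambda\sqrt n}. \tag{9}$$

Let $\mathcal N$ consist of the positive definite matrices with at most $pd/2$ edges whose entries are multiples of $1/d$ of magnitude at most $4p/\lambda$. Both $p$ and $d$ are polynomially bounded in $1/\lambda$, so $|\mathcal N|\le e^{O(pd\ell)}=e^{O(np)}$.

For fixed $\widetilde\Theta\succ0$,
$$\mathbb E\,e^{-n\langle S,\widetilde\Theta\rangle}=\det(I+\widetilde\Theta)^{-n/2}\le(\det\widetilde\Theta)^{-n/2}.$$
By Markov's inequality and a union bound, with probability tending to one,
$$\log\det\widetilde\Theta\le2\langle S,\widetilde\Theta\rangle+Cp\qquad\text{for all }\widetilde\Theta\in\mathcal N .$$
Fix an $S$ with both properties.

Now let $\Theta=\Theta_E$ with $|E|\le pd/2$, and let $d_i$ be the degree of $i$ in $E$. Round the off-diagonal entries toward zero to multiples of $1/d$. Raise $\theta_{ii}$ by an amount in $[d_i/d,(d_i+1)/d]$ to such a multiple. Call the result $\widetilde\Theta$.

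Diagonal dominance gives $\widetilde\Theta\succeq\Theta$, and $\|\widetilde\Theta-\Theta\|_1\le3p$. By Lemma 1(b), $\widetilde\Theta\in\mathcal N$ and $\langle S,\widetilde\Theta\rangle\le4p$. Hence $g(\Theta)\ge-(C+8)p$. Comparison with (9) proves the bound. ∎

### A.8 Theorem 2(b) and (c)

**Proof of part (b).** The stated range of $d$ is empty unless $k_0$ is large. Choose an odd $m$ with $N=2^m\in(k_0/4,k_0]$. Put $k=N/8$, $\rho=k^{-1/2}$ and $u=k/d$.

*The vectors.* Let $\mathbb F$ be the field with $N$ elements, with trace $\operatorname{Tr}$ onto $\mathbb F_2$. For $\sigma\in\{0,1\}$ and $a,b\in\mathbb F$, define a unit vector in $\mathbb R^N$ by
$$x_{\sigma,a,b}(z)=N^{-1/2}(-1)^{\operatorname{Tr}(\sigma z^5+az^3+bz)},\qquad z\in\mathbb F.$$
For fixed $(\sigma,a)$, these vectors form an orthonormal basis.

An inner product between two bases is a normalized character sum of a quadratic form, whose parameters $(\sigma,a)$ are the sums of theirs. Squaring the sum shows that it equals $0$ or $\pm\sqrt{|\mathcal R|/N}$. Here $\mathcal R$ is the radical of the associated alternating form:
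$$\mathcal R=\{y:\ \sigma(y+y^{16})+a^2y^2+a^4y^8=0\}.$$

If $\sigma=0$ and $a\neq0$, then $|\mathcal R|=2$, because cubing permutes $\mathbb F$. If $\sigma=1$, then $|\mathcal R|\in\{2,8\}$, because $|\mathcal R|\le16$ and $\dim\mathcal R$ has the parity of $m$. Let $\mathcal T$ be the set of $a$ for which $|\mathcal R|=8$ when $\sigma=1$.

To count $\mathcal T$, fix $y\ne0$ and put $v=(ay^3)^2$. The equation for $\mathcal R$ becomes $v^2+v=y^5+y^{20}$. The right side has trace zero, so exactly two values of $a$ solve it. Counting pairs $(a,y)$ gives $N+6|\mathcal T|=2(N-1)$. Thus $|\mathcal T|=(N-2)/6\ge N/8$.

*The input.* Choose an $\mathbb F_2$-subspace $\mathcal A\subseteq\mathbb F$ of size $J\in[2048/u,4096/u)$. This is possible when $d\le k^2/512$. Some coset $\mathcal A'$ of $\mathcal A$ contains $K$ elements of $\mathcal T$, with $J/8\le K\le J$.

Let $S$ be the Gram matrix of the bases $(0,a)$ for $a\in\mathcal A$ and $(1,a')$ for $a'\in\mathcal A'$. Its rank is $N\le n$.

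Call the bases $(0,a)$ and $(1,a')$ adjacent if $a+a'\in\mathcal T$. This defines a $K$-regular bipartite graph on the bases. For adjacent bases, the block of $S$ is orthogonal with entries in $\{0,\pm\rho\}$. It therefore has $k$ nonzero entries in each row and column. All other off-diagonal entries of $S$ have magnitude at most $\rho/2$.

The entries of magnitude $\rho$ thus form a regular bipartite graph $G$ of degree $D=kK$. The matrix $S_G$ is orthogonally similar to the adjacency matrix of the graph of bases, tensored with $I_N$. So $\|S_G\|_2=K$.

We have $256\le D/d\le4096$. If $d\ge2^{15}k^{3/2}$, then $uD/d\le\frac18$ and $D\rho u^2\le\frac18$. Also $\rho\ge\sqrt8\,\lambda$. Lemma 3 with $\kappa=D$ now gives
$$\Gamma_n(\lambda,d)\ge\frac{3u}{16}\ge\frac{k_0}{256\,d}.\qquad∎$$

**Remark 1.** These vectors also show that Theorem 5 has the optimal order. Let $S$ be the Gram matrix of all $2N$ bases, so that $V=S/(2N)$ is a projection of rank $N$. Let $N^{-1/2}\le\eta\le1/2$, and suppose
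$$(1-\eta)(I-V)\preceq I-Y\preceq(1+\eta)(I-V).$$
Then $YS=S$ and $\|Y-V\|_2\le\eta$. Every row therefore satisfies
$$\rho\sum_{j\ne i}|y_{ij}|\ge1-y_{ii}\ge\tfrac38,\qquad\sum_jy_{ij}^2\le\tfrac1{2N}+\eta^2\le\tfrac32\eta^2 .$$
By Cauchy–Schwarz, every vertex has degree at least $N/(100\eta^2)$.

**Proof of part (c).** Choose $p$ with $pd<n(p-n)$. Choose a correlation matrix $S$ of rank $n$ in which any $n$ columns are independent. Suppose that, along a sequence $\lambda\to0$, there are matrices $\Theta$ with at most $pd/2$ edges and bounded loss.

By (2), $L^{-1}\Theta^*\preceq\Theta\preceq L\Theta^*$ for some $L$ independent of $\lambda$. By Lemma 1(b), $\lambda\Theta$ has a limit point $\Theta_0\succeq0$, and $S\Theta_0=0$.

Since $W^*\preceq S+\lambda pI$, the matrix $\lambda\Theta^*$ has $p-n$ eigenvalues of size at least $1/p$. So $\Theta_0$ has at least $p-n$ nonzero rows. Each lies in $\ker S$ and therefore has at least $n+1$ nonzero entries. Hence $\Theta_0$ has at least $n(p-n)/2>pd/2$ edges, a contradiction. ∎

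### A.9 Proposition 1

Step 1 minimizes $g$ along a ray. After it, $g(\Theta)=p+\log\det W$. If $\delta\le0$, Lemma 1(c) shows that $\Theta$ is optimal. Otherwise,
$$g^*\ge F_W(\Theta^*)-\delta\|\Theta^*\|_1\ge g(\Theta)-\delta p/\lambda .$$
So the loss per variable $\epsilon=(g(\Theta)-g^*)/p$ satisfies $\delta\ge\lambda\epsilon$.

Step 3 adds $\tau B$, where
$$\tau=\frac{\delta}{2(2+\delta)^2},\qquad B=\tfrac12\operatorname{sgn}(w_{ij}-s_{ij})(e_ie_j'+e_je_i').$$
All diagonal entries of $W$ are at most $2+\delta$. Hence (4) applies with $h=\tau(2+\delta)\le1/2$. Positive definiteness is preserved, and $g$ decreases by at least
$$\tau\delta-h^2=\frac{\delta^2}{4(2+\delta)^2}.$$

Since $g^*\ge p+p\log\lambda$, the initial loss is at most $\log(1+1/\lambda)$. So $\lambda\epsilon\le1$ throughout, and the decrease is at least $\lambda^2\epsilon^2/36$. Each iteration thus raises $1/\epsilon$ by at least $\lambda^2/(36p)$ and adds at most one edge. ∎

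## References

Allen-Zhu, Z., Liao, Z. & Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*.

Banerjee, O., El Ghaoui, L. & d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.* **9**, 485–516.

Batson, J., Spielman, D. & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**, 1704–1721.

Bond, H. T., Gauthier, B. & Strokorb, K. (2026). Information-geometry-driven graph sequential growth. arXiv:2601.22106.

Dempster, A. P. (1972). Covariance selection. *Biometrics* **28**, 157–175.

Fattahi, S. & Sojoudi, S. (2019). Graphical lasso and thresholding: equivalence and closed-form solutions. *J. Mach. Learn. Res.* **20**.

Friedman, J., Hastie, T. & Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9**, 432–441.

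Guillot, D. & Rajaratnam, B. (2012). Retaining positive definiteness in thresholded matrices. *Linear Algebra Appl.* **436**.

Hassibi, B. & Stork, D. (1993). Second order derivatives for network pruning: Optimal Brain Surgeon. *NIPS 5*.

Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Ann. of Math.* **190**, 949–955.

Lau, L. C., Wang, R. & Zhou, H. (2025). Spectral sparsification by deterministic discrepancy walk. *SOSA*.

MacWilliams, F. J. & Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.

Mazumder, R. & Agarwal, D. K. (2011). A flexible, scalable and efficient algorithmic framework for primal graphical lasso. arXiv:1110.5508.

Mazumder, R. & Hastie, T. (2012). The graphical lasso: new insights and alternatives. *Electron. J. Stat.* **6**, 2125–2149.

Osborne, M., Presnell, B. & Turlach, B. (2000). On the LASSO and its dual. *J. Comput. Graph. Statist.* **9**, 319–337.

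Pesenti, L. & Vladu, A. (2023). Discrepancy minimization via regularization. *SODA*.

Reis, V. & Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA*.

Scheinberg, K. & Rish, I. (2010). Learning sparse Gaussian Markov networks using a greedy coordinate ascent approach. *ECML PKDD*.

Shalev-Shwartz, S., Srebro, N. & Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* **20**, 2807–2832.

Wermuth, N. (1976). Model search among multiplicative models. *Biometrics* **32**, 253–263.

Yuan, M. & Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* **94**, 19–35.

Zhang, R. Y., Fattahi, S. & Sojoudi, S. (2018). Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion. *ICML*.

Zhao, R. & Freund, R. M. (2023). Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Math. Program.* **199**.
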